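# Robust Ski Rental with Distributional Advice: The Optimal Policy and the Information It Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

A predicted distribution is a much larger object than a point prediction. Yet the best ski rental policy for a known distribution is a single buying day, and $\Theta(\log\frac1\varepsilon)$ bits of advice suffice to come within a factor $1+\varepsilon$ of its cost. We show that a worst-case guarantee makes the rest of the distribution necessary. Fix any robustness level $R>e/(e-1)$.

For a *fully specified prediction*, we determine the optimal $R$-robust randomized policy. It is governed by an index on buying days that does not depend on $R$.

For a *summarized prediction*, we prove that $\Theta(1/\varepsilon)$ bits are necessary and sufficient to come within $1+\varepsilon$ of this policy. This is exponentially more than without robustness, and it is the order needed to write down the whole predicted CDF at resolution $\varepsilon$.

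For *interactive advice*, where the algorithm questions an untrusted predictor, $\rho$ rounds require and suffice with $\varepsilon^{-\Theta(1/\rho)}\log^2\frac1\varepsilon$ bits. With unlimited interaction the answer is $\Theta(\log^2\frac1\varepsilon)$.

## 1 Introduction

In ski rental, an agent pays $1$ per day until it buys at price $b$, without knowing how long the season lasts. As $b$ grows, the best competitive ratio tends to $2$ for deterministic algorithms and to $e/(e-1)$ for randomized ones (Karlin et al., 1988; 1994). Kim and Fan (2026) posed a natural way to use a predicted distribution: minimize the expected cost under the prediction, among randomized policies whose worst-case ratio is at most $R$.

The motivation is that a distribution says more than a point. For ski rental, it is not obvious that this extra information is useful. The Clamp Policy of Kim and Fan and the algorithm of Cui and Dinitz (2026) both reduce the distribution to one buying day, which could have been predicted directly. This leaves two basic questions. What is the best robust policy for a given distribution? And does it need the distribution, or would a few well-chosen numbers do?

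### 1.1 Contributions and Overview

First, we solve the optimization problem of Kim and Fan (Theorem 3.2). They solved it under monotonicity conditions on the cost and for point predictions. For the general case they proposed a Water-Filling Algorithm that ranks days by expected cost, which we show can be suboptimal. The correct ranking is by an index that accounts for the purchases each day displaces, and one ranking serves every $R$.

Second, we determine how long a summary of the prediction must be (Theorem 4.2). The lower bound allows arbitrary encodings, so it covers thresholds, quantiles, moments and learned representations of finite precision.

Third, we let the algorithm interact with the predictor, and require robustness whatever the predictor answers. We determine the trade-off between rounds and bits, up to the constant in the exponent (Theorem 5.1).

The table gives the number of bits needed to come within $1+\varepsilon$ of the best admissible policy.

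| | Single message | $\rho$ rounds | Unlimited rounds |
|---|---|---|---|
| No robustness requirement | $\Theta(\log\frac1\varepsilon)$ | $\Theta(\log\frac1\varepsilon)$ | $\Theta(\log\frac1\varepsilon)$ |
| $R$-robust, any fixed $R>\frac e{e-1}$ | $\Theta(\frac1\varepsilon)$ | $\varepsilon^{-\Theta(1/\rho)}\log^2\frac1\varepsilon$ | $\Theta(\log^2\frac1\varepsilon)$ |

### 1.2 Related Work

Purohit et al. (2018) gave consistency–robustness trade-offs for ski rental with a point prediction. These were proved optimal by Angelopoulos et al. (2020), Bamas et al. (2020), and Wei and Zhang (2020). The algorithms use one bit of the prediction, namely whether the season reaches day $b$. Our single-message model is the untrusted-advice model of Angelopoulos et al., with the best robust policy for each distribution as the benchmark.

**Distributional Predictions.** Dinitz et al. (2024) studied distributional predictions for binary search. For ski rental, Mądry and Panigrahi (2011) and Diakonikolas et al. (2021) studied limited access to the input distribution. Besbes et al. (2025) and Cui and Dinitz (2026) bounded the loss caused by prediction error. Closest to our information question, Megow et al. (2026) determined how many bits about a distribution are needed for binary search. In their problem the optimal strategy is complex even when the summary is trusted. Here the trusted problem is simple, and robustness creates the complexity.

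**Techniques.** Minimizing Bayes risk under a cap on worst-case risk goes back to Hodges and Lehmann (1952). Our index is a critical Lagrange multiplier, in the spirit of Gittins (1979) and Whittle (1988). Our protocol model is adapted from the auction protocols of Rubinstein and Zhao (2021), who showed that interaction with public coins can be far cheaper than a menu. Their constraint is incentive compatibility, while ours is a competitive ratio. Our protocol uses the recursive halving of Savitch (1970). One step of our lower bound is the maximum-determinant argument behind barycentric spanners (Awerbuch and Kleinberg, 2008).

### 1.3 Organization

Section 2 sets up the models. Section 3 derives the optimal robust policy. Sections 4 and 5 treat single-message and interactive advice. Their proofs are in Appendices A–C.

## 2 Preliminaries and Problem Setup

### 2.1 The Ski Rental Problem

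Let $b\ge2$ be an integer. If the season lasts $x$ days, buying on day $t$ costs $c_t(x)=x$ when $t>x$, and $c_t(x)=b+t-1$ otherwise. The offline optimum is $\mathrm{OPT}(x)=\min\{x,b\}$.

A *policy* is a distribution $f$ on buying days $\{1,2,\dots\}$, with CDF $F$. Its expected cost is
$$c_f(x)=\sum_tf(t)c_t(x)=x+bF(x)-\sum_{u\le x}F(u).\tag{1}$$
The policy is *$R$-robust* if $c_f(x)\le R\cdot\mathrm{OPT}(x)$ for all $x$. Such a policy exists exactly when $R\ge R_b:=1/(1-(1-1/b)^b)$. The classical $R_b$-robust policy is supported on $\{1,\dots,b\}$ (Karlin et al., 1994). Note that $R_b<R^*:=e/(e-1)$.

### 2.2 Distributional Predictions and Performance Metrics

A prediction is a finitely supported distribution $p$ of the season length. Put
$$g(t)=\sum_xp(x)c_t(x),\qquad \mathsf{cost}_p(f)=\sum_tg(t)f(t).$$
Let $B_R(p)$ be the least value of $\mathsf{cost}_p(f)$ over $R$-robust policies. A policy is *$\varepsilon$-optimal for $p$* if its cost is at most $(1+\varepsilon)B_R(p)$. We write $R=\infty$ when robustness is not required.

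### 2.3 Advice Models

A predictor holds $p$. The algorithm knows only $b$, $R$ and $\varepsilon$.

**Single message.** An algorithm that receives $\ell$ bits is a *menu* of at most $2^\ell$ policies. The menu is *$(R,\varepsilon)$-good* if all its policies are $R$-robust and, for every $p$, one of them is $\varepsilon$-optimal.

**Interaction.** A *protocol* is a finite binary tree whose leaves are labeled by buying days. At a *coin node*, the algorithm tosses a public coin of specified bias. At a *predictor node*, the predictor chooses a child. A *strategy* fixes a choice at every predictor node, and so induces a policy.

The protocol is $(R,\varepsilon)$-good if every strategy induces an $R$-robust policy and, for every $p$, some strategy induces an $\varepsilon$-optimal one. It uses *$\ell$ bits and $\rho$ rounds* if every root-to-leaf path has at most $\ell$ predictor nodes, forming at most $\rho$ consecutive runs. Coins are free. Once the outcomes at all coin nodes are fixed, at most $2^\ell$ leaves are reachable.

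### 2.4 Notation and Basic Facts

We write $[n]=\{1,\dots,n\}$, $a_+=\max\{a,0\}$, and $\sigma_f(x)=Rx-c_f(x)$, with $\sigma_f(0)=0$. For a nonnegative measure $f$ on days, let $|f|$ be its mass, and put
$$H_f(x)=\sum_{t\le x}(b+t-1-x)f(t)\quad(x<b),\qquad H_f(b)=\sum_{t\ge1}(t-1)f(t).$$
All coefficients are nonnegative. For a policy $f$ and $x<b$, we have $c_f(x)=x+H_f(x)$.

**Lemma 2.1 (Kim and Fan, 2026, Lemma 5.1).** *A policy $f$ is $R$-robust if and only if $H_f(x)\le(R-1)x$ for all $x\in[b]$.*

We also use a truncation of the classical hard distribution.

**Lemma 2.2.** *Let $q_T(x)=\frac1b(1-\frac1b)^{x-1}$ for $x\in[T]$, and $q_T(T+b)=(1-\frac1b)^T$. Under $q_T$, every policy costs at least $b$, and every policy supported on $[T+1]$ costs exactly $b$.*

*Proof.* A day $t\le T+1$ costs $\sum_{i=1}^{t-1}(1-\frac1b)^{i-1}+b(1-\frac1b)^{t-1}=b$. If the season outlasts day $T$, exactly $b$ days remain, so buying later than $T+1$ saves nothing. ∎

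## 3 The Optimal Robust Policy

### 3.1 Filling a Set of Days

Let $S=\{s_1<\dots<s_k\}\subseteq[b-1]$ and $\tau\in\{b,b+1,\dots\}\cup\{\infty\}$. Set $s_0=0$ and
$$P_j=\prod_{i=1}^j\Big(1+\frac{s_i-s_{i-1}}{b-1}\Big).$$
The *filling* $\varphi_{S,\tau}$ is the measure with mass $P_j-P_{j-1}$ at each $s_j$ and, if $\tau<\infty$, mass $P_k(b-s_k)/(\tau-1)$ at $\tau$.

**Lemma 3.1.** *Let $\varphi=\varphi_{S,\tau}$. If $x<b$ and $s_j$ is the last element of $S\cup\{0\}$ not exceeding $x$, then $x-H_\varphi(x)=(x-s_j)P_j$. Also $H_\varphi(b)\le b$, with equality if $\tau<\infty$. Hence every policy $f\le(R-1)\varphi$ is $R$-robust.*

### 3.2 The Index Algorithm

For a real *level* $h$, define
$$y_b=\max_{t\ge b}\frac{(h-g(t))_+}{t-1}.$$
Let $\tau(h)$ be the least maximizer if $y_b>0$, and $\infty$ otherwise. For $t=b-1,\dots,1$, define
$$V_t=h-\sum_{x=t+1}^b(b+t-1-x)\,y_x,\qquad y_t=\frac{(V_t-g(t))_+}{b-1}.\tag{2}$$
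Here $y_x$ is the price of the constraint for day $x$. So $V_t$ is the level that remains after day $t$ has paid for its use of the later constraints.

**Theorem 3.2 (Index Theorem).** *For each $t<b$, the equation $V_t(h)=g(t)$ has a unique solution $h=\iota(t)$, called the index of day $t$. For every $R\ge R_b$ there are a level $h^*$, nonincreasing in $R$, and an optimal $R$-robust policy of the form*
$$(R-1)\big(a\,\varphi_{S^-,\tau^-}+(1-a)\,\varphi_{S^+,\tau^+}\big),\qquad a\in[0,1],$$
*where $S^-=\{t<b:\iota(t)<h^*\}$ and $S^+=\{t<b:\iota(t)\le h^*\}$. Moreover,*
$$B_R(p)=\max_h\Big(h-(R-1)\sum_{x=1}^bx\,y_x(h)\Big).$$

Let $S(h)=\{t<b:y_t(h)>0\}$ and $\varphi_h=\varphi_{S(h),\tau(h)}$.

> **Algorithm 1: Index Filling**
> 1. Set $h^-=0$ and $h^+=3b^2$.
> 2. While $h^+-h^->\varepsilon$, compute $\varphi_h$ at the midpoint $h$. If $(R-1)|\varphi_h|\ge1$, set $h^+=h$. Otherwise set $h^-=h$.
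> 3. Return the mixture of $(R-1)\varphi_{h^-}$ and $(R-1)\varphi_{h^+}$ that has mass $1$.

**Theorem 3.3.** *Algorithm 1 returns an $R$-robust policy of cost at most $B_R(p)+\varepsilon$. If $p$ is given as a sorted list of $n$ atoms, it uses $O(n\log(b/\varepsilon))$ arithmetic operations, counting floors and powers as single operations.*

### 3.3 A Concrete Example

Let $b=3$, $R=3/2$ and $p(1)=p(9)=1/2$. Then $g(1)=3$, $g(2)=5/2$, $g(3)=3$, and $g(t)>3$ for $t>3$.

The least $h$ for which $\{g\le h\}$ supports a robust policy is $3$. Filling this set from the left, as Water-Filling does, gives $(\frac14,\frac38,\frac38)$ at cost $45/16$.

The indices are $\iota(2)=5/2$ and $\iota(1)=10/3$. For $3<h<10/3$ we get $(R-1)\varphi_h=(0,\frac12,\frac12)$, which is optimal at cost $44/16$. Day 1 costs no more than day 3, but using it displaces mass from day 2.

## 4 Advice in a Single Message

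From now on, $\varepsilon$ is sufficiently small. This threshold and all hidden constants may depend on $R$, but on nothing else. We start with the baseline.

**Proposition 4.1 (No Robustness).** *For every $b$ there is an $(\infty,\varepsilon)$-good menu with $O(\log\frac1\varepsilon)$ bits. For some $b$, every $(\infty,\varepsilon)$-good menu or protocol needs $\Omega(\log\frac1\varepsilon)$ bits.*

**Theorem 4.2 (Single Message).** *Fix $R\in(R^*,\infty)$. For every $b$ there is an $(R,\varepsilon)$-good menu with $O(1/\varepsilon)$ bits. For every $b\ge1/\varepsilon$, every $(R,\varepsilon)$-good menu needs $\Omega(1/\varepsilon)$ bits.*

For comparison, a CDF on $[0,b]$ drawn on a $\frac1\varepsilon\times\frac1\varepsilon$ grid is a monotone lattice path, and takes $\Theta(1/\varepsilon)$ bits. No adequate summary is shorter than this picture by more than a constant factor.

The reason is that a robust policy may be forced to spread its purchase over many days. It can then gain by avoiding each short stretch where the season is unusually likely to end. There can be $\Omega(1/\varepsilon)$ independent such stretches, each worth a fraction $\Omega(\varepsilon^2)$ of the cost.

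## 5 Interactive Advice

A trusted predictor could sample a day from the optimal policy and announce it. An untrusted one might always announce day $1$. The algorithm therefore has to toss the coins itself, and restrict the answers so that no strategy breaks robustness.

**Theorem 5.1 (Rounds versus Bits).** *Fix $R\in(R^*,\infty)$, and let $\rho\in\{1,2,\dots\}\cup\{\infty\}$.*

1. *For every $b$ there is an $(R,\varepsilon)$-good protocol with $\rho$ rounds and $O(\varepsilon^{-1/\rho}\log^2\frac1\varepsilon)$ bits.*
2. *For some $b\le\varepsilon^{-1/3}$, every $(R,\varepsilon)$-good protocol with $\rho$ rounds needs $\Omega(\varepsilon^{-1/(168\rho)}\log^2\frac1\varepsilon)$ bits.*

**Corollary 5.2.** *In the worst case over $b$, the optimal number of bits with unlimited interaction is $\Theta(\log^2\frac1\varepsilon)$. To use $\mathrm{polylog}(1/\varepsilon)$ bits, $\Theta(\log\frac1\varepsilon/\log\log\frac1\varepsilon)$ rounds are necessary and sufficient.*

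**Protocol Intuition.** The predictor announces the median buying day and the total cost committed below it. A coin then selects one half of the policy, and the process repeats. Each announcement divides the robustness budget before the predictor learns which half will be used.

**Lower-Bound Intuition.** A near-optimal policy may use almost the whole budget. At nearly every node it visits, an honest predictor must then spend almost as much as any predictor could spend from that node. This imposes an approximate linear equation on the policy it has in mind. A martingale argument yields $\Omega(\log\frac1\varepsilon)$ independent equations along a path, and each reveals $\Omega(\log\frac1\varepsilon)$ bits. With few rounds, each message must also satisfy the equations of many coin outcomes that do not occur.

## 6 Conclusion

The best robust ski rental policy for a predicted distribution is an index policy. Approximating it takes exponentially more advice than approximating the unconstrained optimum, and interaction reduces this gap to quadratic but no further. Two questions remain open: the exact exponent for each fixed number of rounds, and the corresponding bounds for problems such as TCP acknowledgment, whose input is more than a stopping time.

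## Impact Statement

This work is theoretical. It may inform what forecasting systems report to decision procedures that must keep worst-case guarantees.

## A Proofs of Theoretical Results in Section 3

### A.1 Proof of Lemma 3.1

Let $u(x)=x-H_\varphi(x)$, with $u(0)=0$, and let $W(x)=1+\sum_{t\le x}\varphi(t)$. The definition of $H$ gives
$$u(x)-u(x-1)=\begin{cases}W(x-1)-(b-1)\varphi(x),&x<b,\\ W(b-1)-\sum_{t\ge b}(t-1)\varphi(t),&x=b.\end{cases}$$
Suppose $u(s_j)=0$. Since $W(s_j)=P_j$, the function $u$ then gains $P_j$ per day. On day $s_{j+1}$ it also loses $(b-1)(P_{j+1}-P_j)=(s_{j+1}-s_j)P_j$, which returns it to zero.

In the same way, $u(b)=0$ if $\tau<\infty$, and $u(b)=(b-s_k)P_k$ otherwise. The last claim follows from Lemma 2.1. ∎

### A.2 Proof of Theorem 3.2

**Step 1: the indices exist.** Put $Y_t=\sum_{x>t}y_x$. From (2), $V_{b-1}=h-(b-2)y_b$ and
$$V_{t-1}=V_t+Y_t-\frac{b-2}{b-1}(V_t-g(t))_+,\qquad Y_{t-1}=Y_t+\frac{(V_t-g(t))_+}{b-1}.\tag{3}$$
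The function $y_b(h)$ is nondecreasing and $\frac1{b-1}$-Lipschitz. By backward induction, each $V_t$ is continuous and strictly increasing in $h$, and each $Y_t$ is continuous and nondecreasing.

For $h\le0$ all prices vanish, so $V_t=h<g(t)$.

For $h=3b^2$, the bound $g(b)<2b$ gives $(h-g(b))/(b-1)>h/b$. Hence $\tau(h)=b$, $y_b>b$, and $V_{b-1}=g(b)+y_b$. Whenever $y_t>0$ with $t<b$, (3) gives $V_{t-1}=g(t)+Y_{t-1}\ge g(t)+y_b$. Since $g(t-1)\le g(t)+b$, induction yields $V_t>g(t)$ for all $t<b$.

So each $\iota(t)$ exists and is unique, and $S(h)=\{t:\iota(t)<h\}$. Also $|\varphi_0|=0$ and
$$|\varphi_{3b^2}|=\Big(\frac b{b-1}\Big)^b-1=\frac1{R_b-1}\ge\frac1{R-1}.$$

**Step 2: duality.** Consider the coefficient of $\varphi(t)$ in $\sum_xy_xH_\varphi(x)$. It equals $h-V_t+(b-1)y_t$ for $t<b$, and $(t-1)y_b$ for $t\ge b$. In both cases it is at least $h-g(t)$, with equality on the support of $\varphi_h$. Thus every measure $\varphi\ge0$ with $H_\varphi(x)\le x$ on $[b]$ satisfies
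$$h|\varphi|-\langle g,\varphi\rangle\le\sum_xy_xH_\varphi(x)\le\sum_xx\,y_x.\tag{4}$$
By Lemma 3.1, $H_{\varphi_h}(x)=x$ whenever $y_x>0$. So $\varphi_h$ attains equality throughout (4), and maximizes its left side. Comparing the maximizers at two levels shows that $|\varphi_h|$ is nondecreasing in $h$.

**Step 3: normalization.** Let $h^*=\inf\{h:(R-1)|\varphi_h|\ge1\}$, which is nonincreasing in $R$. Since $g$ is eventually constant, $\tau(h)$ and hence $\varphi_h$ take finitely many values.

Choose a filling that occurs along a sequence $h\uparrow h^*$, and one that occurs along a sequence $h\downarrow h^*$. Their sets are $S^-$ and $S^+$. By continuity, both attain equality in (4) at $h^*$. Some mixture of them has mass $1/(R-1)$, and multiplying it by $R-1$ gives an $R$-robust policy $f^*$.

For any $R$-robust $f$ and any $h$, applying (4) to $f/(R-1)$ gives
$$\mathsf{cost}_p(f)\ge h-(R-1)\sum_xx\,y_x(h).$$
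Equality holds for $f^*$ and $h^*$. ∎

### A.3 Proof of Theorem 3.3

**Correctness.** Robustness follows from Lemmas 2.1 and 3.1. Put $\mu=1/(R-1)$ and $\mu^\pm=|\varphi_{h^\pm}|$. The mixture weights $a^\pm$ satisfy $a^+(\mu^+-\mu)=a^-(\mu-\mu^-)\le\mu$. By (4),
$$\langle g,\varphi_{h^\pm}\rangle\le\mu B_R(p)+h^\pm(\mu^\pm-\mu).$$
Averaging and dividing by $\mu$ bounds the cost by $B_R(p)+h^+-h^-$.

**Running time.** Let $d_1<\dots<d_n$ be the atoms, with $d_0=0$ and $d_{n+1}=\infty$. On each segment $(d_k,d_{k+1}]$, the function $g$ is affine with some slope $\alpha\ge0$. To compute $y_b$, it therefore suffices to examine day $b$ and the days $d_k+1>b$.

Now sweep from right to left, keeping $Y_t$ and $E_t=V_t-g(t)$. Within a segment, (3) gives two cases:

- If $E_t\le0$, then $Y_{t-1}=Y_t$ and $E_{t-1}=E_t+Y_t+\alpha$.
- If $E_t>0$, then $Y_{t-1}=Y_t+E_t/(b-1)$ and $E_{t-1}=Y_{t-1}+\alpha>0$.

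So $E$ follows an arithmetic progression until it becomes positive. After one more step, it follows a geometric progression with ratio $b/(b-1)$. Each segment takes $O(1)$ operations and contributes at most one interval to $S(h)$. This list of intervals, together with $\tau(h)$, represents $\varphi_h$ and yields its mass in $O(n)$ operations. ∎

## B Proofs of Theoretical Results in Section 4

### B.1 Rounding

For an integer $K\ge1$, define the grid
$$G_K=\{j\lceil b/K\rceil:j\in[K^2]\}\cup\{b\}.$$
Its largest day is at least $Kb$. Map each day $t$ to the first grid day $t'\ge t$, or to the largest grid day if there is none. Then
$$c_{t'}(x)\le(1+1/K)\,c_t(x)\quad\text{for all }x.\tag{5}$$
Indeed, in the first case $t'-t\le b/K$, and the costs differ only when $c_t(x)\ge b$. In the second case they differ only when $c_t(x)\ge t'\ge Kb$, and then $c_{t'}(x)<t'+b$.

**Lemma B.1.** *Let $R\in(R^*,\infty)$ and $K\ge K_0:=\lceil15R/(\varepsilon(R-R^*))\rceil$. For every $p$ there is a list $t_1\le\dots\le t_K$ in $G_K$ whose uniform distribution is $R$-robust and $\varepsilon$-optimal. The list has at most two distinct entries above $b$.*

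*Proof.* Mix the policy of Theorem 3.2 with the classical policy, giving the latter weight $\varepsilon/3$. The classical policy costs at most $2B_R(p)$. So the mixture costs at most $(1+\varepsilon/3)B_R(p)$ and is $(R-\varepsilon(R-R^*)/3)$-robust. It has at most two atoms above $b$.

Map its days to the grid. Then round its CDF to multiples of $1/K$, downward before day $b$ and upward from day $b$ on. This creates no new atom except possibly at $b$. By (1), rounding the CDF raises the cost at $x$ by at most $2\,\mathrm{OPT}(x)/K$.

Together with (5), every cost grows by a factor of at most
$$1+5/K\le1+\varepsilon(R-R^*)/(3R).$$
The result is therefore $R$-robust and $\varepsilon$-optimal. ∎

### B.2 Proof of Proposition 4.1

By (5), the days of $G_{\lceil1/\varepsilon\rceil}$ form a good menu.

For the lower bound, let $b=\lfloor1/(5\varepsilon)\rfloor$. For $1\le s\le b/4$, let $p_s$ be uniform on $\{s,4b\}$. Day $s+1$ costs $s+b/2\le b$, and every other day costs at least $1/2$ more. So an $\varepsilon$-optimal policy buys on day $s+1$ with probability at least $3/5$.

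With the algorithm's randomness fixed, at most $2^\ell$ days are reachable. Taking expectations gives $2^\ell\ge\frac35\lfloor b/4\rfloor$. ∎

### B.3 Proof of Theorem 4.2

**Upper bound.** Take as the menu all $R$-robust lists of the form in Lemma B.1, with $K=K_0$. The grid has at most $K+1$ days in $[b]$. A list is specified by two further grid days and an allocation of $K$ units to at most $K+3$ days. This gives $2^{O(K)}$ lists.

We prove the lower bound in three steps.

**Step 1: the predictions.** Put
$$m=\lceil3200\varepsilon b\rceil,\quad k=\Big\lfloor\frac{b-1}{2Rm}\Big\rfloor,\quad T=2km,\quad\delta=\frac1{9b},\quad\gamma=\frac{\delta(R-1)km^2}8.$$
Since $b\ge1/\varepsilon$, we have $m=O(\varepsilon b)$ and $k=\Theta(1/\varepsilon)$. Also $km\ge b/(8R)$ and $(R-1)/R>1/e$. Hence $\gamma\ge m/(576e)\ge2\varepsilon b$.

Divide $[T]$ into consecutive intervals $I_1,I_1',\dots,I_k,I_k'$ of length $m$. Let $q=q_b$ be as in Lemma 2.2. For $z\in\{\pm1\}^k$, define
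$$p_z(x)=\begin{cases}q(x)-\delta+2\delta z_i,&x\in I_i,\\ q(x)-\delta-2\delta z_i,&x\in I_i',\\ q(x),&x>T.\end{cases}$$
Since $q(x)\ge1/(eb)\ge3\delta$ on $[b]$, we have $0\le p_z\le2q$. We leave $p_z$ unnormalized, because scaling does not affect $\varepsilon$-optimality.

For a policy $f$, put
$$\Lambda=\sum_{x\le T}\sigma_f(x),\qquad d_i=\sum_{x\in I_i}\sigma_f(x)-\sum_{x\in I_i'}\sigma_f(x),\qquad\Gamma_z(f)=2\delta\sum_iz_id_i-\delta\Lambda.$$
Substituting $c_f(x)=Rx-\sigma_f(x)$ gives
$$\mathsf{cost}_{p_z}(f)=\mathsf{cost}_q(f)-\Gamma_z(f)+C_z,\tag{6}$$
where $C_z$ does not depend on $f$.

**Step 2: knowing $z$ helps.** Suppose at least half of the signs are $+1$. Let $S$ be $[b-1]$ with every interval $I_i$ having $z_i=1$ removed. Consecutive elements of $\{0\}\cup S\cup\{b\}$ differ by at most $m+1$. Using $\ln(1+u)\ge u-u^2/2$, we get
$$\ln(1+|\varphi_{S,b}|)\ge1-O(\varepsilon)>\ln\frac R{R-1}.$$
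So $(R-1)\varphi_{S,b}$ has mass at least $1$. Its mass on $[T]$ is at most $(R-1)(e^{1/R}-1)\le1$. Removing mass from the right gives an $R$-robust policy $f_z$, supported on $[b]$, that agrees with it on $[T]$.

By Lemma 3.1, $\sigma_{f_z}$ vanishes on $S\cap[T]$, and is at least $(R-1)j$ on the $j$th day of a removed interval. Therefore
$$\Gamma_z(f_z)\ge\delta(R-1)\cdot\frac k2\cdot\frac{m^2}2=2\gamma.$$
Also $\mathsf{cost}_{p_z}(f_z)\le2b$. By (6) and Lemma 2.2, every $\varepsilon$-optimal policy for $p_z$ satisfies $\Gamma_z(f)\ge2\gamma-2\varepsilon b\ge\gamma$.

**Step 3: one policy serves few $z$.** Fix an $R$-robust $f$, and extend $\sigma=\sigma_f$ by zero to $x\le0$. Up to day $T$, the function $\sigma$ is nonnegative and rises by at most $R$ per day.

Any nonnegative sequence $a_0=0,a_1,\dots,a_n$ with increments at most $Rm$ satisfies
$$\sum_j(a_j-a_{j-1})^2=2\sum_ja_j(a_j-a_{j-1})-a_n^2\le2Rm\sum_ja_j.$$
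Apply this to $\sigma$ on each residue class modulo $m$. With Cauchy–Schwarz, it gives
$$\sum_id_i^2\le m\sum_{x\le T}(\sigma(x)-\sigma(x-m))^2\le2Rm^2\Lambda.$$
If $\Lambda=0$, then $\Gamma_z(f)=0$. Otherwise, for uniform $z$, Hoeffding's inequality and $(\gamma+\delta\Lambda)^2\ge4\gamma\delta\Lambda$ give
$$\Pr_z[\Gamma_z(f)\ge\gamma]\le\exp\Big(-\frac{(\gamma+\delta\Lambda)^2}{16\delta^2Rm^2\Lambda}\Big)\le\exp\Big(-\frac{(R-1)k}{32R}\Big)\le e^{-k/88}.$$
Step 2 applies to at least half of all $z$. So a good menu has at least $\frac12e^{k/88}$ policies. ∎

## C Proofs of Theoretical Results in Section 5

### C.1 Proof of Theorem 5.1, Upper Bound

Let $\rho'=\min\{\rho,\lceil\log_2K_0\rceil\}$, $\kappa=\lceil K_0^{1/\rho'}\rceil$ and $K=\kappa^{\rho'}$. Then $K_0\le K\le2K_0^2$ and $\kappa=O(\varepsilon^{-1/\rho})$.

**Step 1: robust lists are paths.** Let $f$ be uniform on a list $t_1\le\dots\le t_K$, and put $A_j=t_1+\dots+t_j$. We claim that $f$ is $R$-robust if and only if
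$$j(b-1)+A_j+(K-j)t_j\le KR\min\{t_j,b\}\quad\text{for all }j\in[K].\tag{7}$$
The left side is at most $Kc_f(t_j)$, with equality at the last occurrence of the day $t_j$. So (7) says exactly that robustness holds on the support of $f$. This suffices for $x\le b$, because $\sigma_f$ increases on days outside the support. It suffices for $x>b$, because $c_f(x)\le c_f(t_K)\le Rb$.

Form a layered graph whose layer $0$ is the single vertex $(0,0)$. Layer $j$ consists of the pairs $(t_j,A_j)$ that satisfy (7), where $t_j\in G_K$ and $A_j$ is a sum of $j$ grid days. Join $(t,A)$ to $(t',A+t')$ in the next layer whenever $t'\ge t$.

Paths from layer $0$ to layer $K$ correspond exactly to the $R$-robust lists in $G_K$. Each layer has $K^{O(1)}$ vertices, whatever the value of $b$.

**Step 2: the protocol.** Keep an interval of layers, initially $[0,K]$. In each round, divide it into $\kappa$ equal parts. The predictor names a vertex in each boundary layer that has none yet. Its choice is legal if consecutive named vertices are joined by paths.

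A legal choice always exists, and we decode every message as some legal choice. The algorithm then moves to a uniformly random part. After $\rho'$ rounds the interval is $[j-1,j]$, and the algorithm buys on the day named in layer $j$.

The answers of any fixed strategy, taken over all coin outcomes, form one complete path. Since $j$ is uniform, the strategy induces the uniform distribution on a robust list. Conversely, the predictor can follow the path given by Lemma B.1. The number of bits is $O(\rho'\kappa\log K)=O(\varepsilon^{-1/\rho}\log^2\frac1\varepsilon)$. ∎

### C.2 A Determinant Lemma

**Lemma C.1.** *Consider a finite matrix with nonnegative rows $\pi_v\in\mathbb R^N$, each of sum at most $1$. If $\sum_i\max_v\pi_v(i)\ge r$ for a positive integer $r$, then some $r\times r$ minor has absolute value at least $N^{-r}$.*

*Proof.* Let $D_k$ be the largest absolute value of a $k\times k$ minor, with $D_0=1$ and $D_k=0$ if there is no such minor. Suppose $k<r$ and $D_k>0$. Take a maximizing minor, with rows $v_1,\dots,v_k$ and column set $I$.

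Write any row as $\pi_v=\sum_ja_j\pi_{v_j}+\xi$, where $\xi$ vanishes on $I$. Cramer's rule gives $|a_j|\le1$. Bordering the minor by row $v$ and column $i$ gives $|\xi(i)|\le D_{k+1}/D_k$. Hence
$$\max_v\pi_v(i)\le\sum_{j=1}^k\pi_{v_j}(i)+D_{k+1}/D_k.$$
Summing over $i$ yields $r\le k+ND_{k+1}/D_k$. So $D_{k+1}\ge D_k/N$, and the lemma follows by induction. ∎

### C.3 Proof of Theorem 5.1, Lower Bound

Put $N=\lfloor\varepsilon^{-1/42}\rfloor$, $w=N^7$ and $b=w^2$, so that $\varepsilon\le b^{-3}$. Fix a good protocol with $\ell$ bits and $\rho$ rounds. The protocol is finite, so we may take $\rho<\infty$.

We may also assume that all coin probabilities lie in $[\frac13,\frac23]$. First delete deterministic coins. If an outcome has probability $a<\frac13$, toss a fair coin. On heads take the other outcome, and on tails toss a coin of bias $2a$. Repeat as needed. This duplicates subtrees, but it changes neither the bits, nor the rounds, nor the convex hull of the induced policies.

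**Step 1: many policies that exhaust the budget.** Since $1<R/(R-1)<e$, we can fix $\theta\in(0,1)$ with
$$e^\theta<\frac R{R-1}<e^\theta(2-\theta).$$
Let $M=\lfloor\theta b/N\rfloor$ and $x_i=iM$ for $i\in[N]$. For $z\in[w]^N$, let $S_z=\{x_i-z_i,\;x_i:i\in[N]\}$.

Consider the measure $(R-1)\varphi_{S_z,b}$. As $N\to\infty$, uniformly in $z$, its mass on $S_z$ tends to $(R-1)(e^\theta-1)<1$. Its total mass tends to $(R-1)(e^\theta(2-\theta)-1)>1$.

Let $f_z$ be the policy that agrees with this measure on $S_z$ and puts the remaining mass on the latest day $\tau_z\ge b$ that preserves robustness. Day $b$ qualifies by Lemma 3.1. The remaining mass is $\Omega(1)$, so $\tau_z=O(b)$. By maximality, $c_{f_z}(\tau_z)=b+H_{f_z}(b)>Rb-1$. Also, for $i\in[N]$,
$$c_{f_z}(x_i)=Rx_i,\qquad f_z(x_i-z_i)=\Theta(1/N),\qquad f_z(x_i)=O(w/b).$$

By pigeonhole, $\tau_z$ takes a single value $\tau$ on a set $Z$ with $|Z|=\Omega(w^N/b)$. Put $x_{N+1}=\tau$, and call $x_1,\dots,x_{N+1}$ the *checkpoints*. For $z\in Z$, define
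$$s(f)=\sum_{j=1}^{N+1}\big(R\cdot\mathrm{OPT}(x_j)-c_f(x_j)\big),\qquad e_z(f)=w\sum_{i=1}^Nf(x_i)+b\sum_{t\notin S_z\cup\{\tau\}}f(t).$$
Both are affine in $f$ and nonnegative on robust policies. Moreover, $s(f_z)+e_z(f_z)=O(N)$.

**Step 2: each $z\in Z$ has a strategy $\alpha_z$ whose policy satisfies $s+e_z=O(N)$.** Let $\mathcal X=[\tau]\cup\{\tau+b\}$ be the support of $q_\tau$. For every prediction $p$ on $\mathcal X$, some strategy costs at most $(1+\varepsilon)\mathsf{cost}_p(f_z)$. By the minimax theorem, some mixture $\bar f$ of induced policies satisfies $c_{\bar f}\le(1+\varepsilon)c_{f_z}$ throughout $\mathcal X$.

So $\Delta=c_{\bar f}-c_{f_z}$ is at most $\varepsilon Rb$ on $\mathcal X$. Its mean under $q_\tau$ is nonnegative by Lemma 2.2, and $q_\tau=\Omega(1/b)$ on $\mathcal X$. Hence $|\Delta|=O(\varepsilon b^2)=O(1/b)$ on $\mathcal X$.

Let $a(x)$ be the absolute difference of the two CDFs. By (1),
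$$(b-1)a(x)\le|\Delta(x)|+\sum_{u<x}a(u).$$
Induction gives $a(x)\le O(b^{-2})(\frac b{b-1})^{x}=O(b^{-2})$ for $x\le\tau$. Thus $\bar f$ matches each of the $2N+1$ atoms of $f_z$ to within $O(b^{-2})$, and has mass $O(Nb^{-2})$ elsewhere. It follows that $s(\bar f)+e_z(\bar f)=O(N)$. Some strategy in the mixture does at least as well.

**Step 3: agreement at the checkpoints forces a linear equation.** Define $Q_1=1$ and
$$Q_{j+1}=Q_j\,\frac{b-1}{b-1+x_{j+1}-x_j}\qquad(j\in[N]).$$
Since $x_N\le b-1$, we have $1/e\le Q_i\le1$ for $i\le N$.

*Claim.* Let $z,z'\in Z$ and $E\ge1$. Let $f,f'$ be policies with $e_z(f)\le E$, $e_{z'}(f')\le E$, and $|c_f-c_{f'}|\le E$ at every checkpoint. Put $\pi(i)=f(x_i-z_i)$ and $\pi'(i)=f'(x_i-z_i')$. Then
$$|\pi(i)-\pi'(i)|=O(E/w)\ \text{ for all }i,\qquad\Big|\sum_{i=1}^NQ_i\pi(i)(z_i-z_i')\Big|=O(NE).\tag{8}$$

To prove this, form $f^\circ$ from $f$ by moving the mass at each $x_i-z_i$ to $x_i$, and all mass outside $S_z\cup\{\tau\}$ to $\tau$. The latter mass is at most $E/b$, and all costs at checkpoints are $O(b)$. So
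$$c_{f^\circ}(x_j)=c_f(x_j)+\sum_{i\le\min\{j,N\}}\pi(i)z_i+O(E).\tag{9}$$
Form $f'^\circ$ in the same way. By (9), the costs of $f^\circ$ and $f'^\circ$ differ by $O(E+w)$ at each checkpoint.

Let $a_j$ be the absolute difference of their CDFs at $x_j$. For $j\le N$, (1) gives
$$(b-1)a_j\le O(E+w)+M\sum_{i<j}a_i.$$
Since $NM<b$, induction gives $a_j=O((E+w)/b)=O(E/w)$. Also $f^\circ(x_i)-\pi(i)=f(x_i)\le E/w$, and likewise for $f'$. This proves the first part of (8).

Now draw a season length $D$ from the checkpoints, with $\Pr[D\ge x_j]=Q_j$. Postponing the purchase from $x_j$ to $x_{j+1}$ changes the expected cost by
$$Q_{j+1}(x_{j+1}-x_j)-(b-1)(Q_j-Q_{j+1})=0.$$
So $f^\circ$ and $f'^\circ$ have the same expected cost. Averaging (9) over $D$ for both policies yields
$$\sum_iQ_i\pi(i)z_i-\sum_iQ_i\pi'(i)z_i'=O(E).$$
Replacing $\pi'$ by $\pi$ changes the left side by $O(N\cdot w\cdot E/w)$. This proves the claim.

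**Step 4: the node determines the checkpoint costs.** For a node $v$, let $\beta_v(j)$ be the largest expected cost at $x_j$ that any strategy can induce starting from $v$. This quantity is an average at coin nodes and a maximum at predictor nodes. Robustness gives $\beta_{\rm root}(j)\le R\cdot\mathrm{OPT}(x_j)$.

Let $f_v^z$ be the policy induced by $\alpha_z$ starting from $v$, and put
$$U_v^z=e_z(f_v^z)+\sum_{j=1}^{N+1}\big(\beta_v(j)-c_{f_v^z}(x_j)\big).$$
Every term is nonnegative. Along a run of $\alpha_z$, the policy $f_v^z$ is a martingale and each $\beta_v(j)$ is a supermartingale. So $U^z$ is a nonnegative supermartingale, and it starts at $O(N)$ by Step 2. The maximal inequality gives
$$\Pr[U_v^z>N^3\text{ at some node of the run}]=O(N^{-2}).\tag{10}$$

Put $\pi_v^z(i)=f_v^z(x_i-z_i)$. Apply the claim to $f^z_{\rm root}$ and $f_z$, with $z'=z$ and $E=O(N)$. It gives $\pi^z_{\rm root}(i)=\Theta(1/N)$.

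**Step 5: exploring the tree.** Let $J=\lfloor\frac12N^{1/(2\rho+2)}\rfloor$. Draw $\omega=(\omega^0,\dots,\omega^J)$, where each $\omega^j$ independently assigns a random outcome to every coin node.

The *main path* follows $\alpha_z$ and $\omega^0$. Its coin tosses form at most $\rho+1$ consecutive runs, which we call *phases*. From the first node of each phase, follow each of $\omega^1,\dots,\omega^J$ until a predictor node or a leaf is reached. Call these paths *side branches*.

Let $\mathcal V$ be the set of all nodes visited. It is determined by $\omega$ and the leaf of the main path. We show that, for each $i$,
$$\mathbb E\max_{v\in\mathcal V}\pi_v^z(i)=\Omega\big(N^{1/(2\rho+2)}\cdot N^{-1}\log N\big).\tag{11}$$

Write $X=\pi^z(i)$. Along the main path, $X$ is a martingale that starts at $X_0=\Theta(1/N)$ and ends in $\{0,1\}$. It is unchanged by predictor moves, and at most triples in a coin toss. Fix $\lambda\in(X_0,1]$. When $X$ first reaches $\lambda$ or more, its value is at most $3\lambda$.

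*Case $J=0$.* Optional stopping gives $\Pr[\max X\ge\lambda]\ge X_0/(3\lambda)$. Integrating over $\lambda$ gives $\mathbb E\max X\ge\frac13X_0\ln(1/X_0)$. This proves (11), since $N^{1/(2\rho+2)}<2$.

*Case $J\ge1$.* Call a phase *eligible* if, at its first node, $X$ has not yet reached $\lambda$ and $X\le\lambda/(2J)$. If phase $k$ exists and is eligible, let $a_k$ be the probability that $X$ reaches $\lambda$ during it, given its first node. Otherwise let $a_k=0$.

Put $A=\sum_ka_k$ and $u(\lambda)=\mathbb EA$. Then $u(\lambda)$ is the probability that the main path first reaches $\lambda$ in an eligible phase.

From the start of an eligible phase, the probability of ever reaching $\lambda$ is at most $1/(2J)$, by the maximal inequality. This bounds the conditional expectation of $\sum_{l\ge k}a_l$, so
$$\mathbb EA^2\le2\,\mathbb E\sum_ka_k\sum_{l\ge k}a_l\le u(\lambda)/J.$$
Given the main path, the side branches are independent. Each one from an eligible phase $k$ reaches $\lambda$ with probability $a_k$. Therefore
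$$\Pr\Big[\max_{\mathcal V}X\ge\lambda\Big]\ge\mathbb E[1-e^{-JA}]\ge J\,\mathbb EA-\tfrac12J^2\,\mathbb EA^2\ge\tfrac12J\,u(\lambda).\tag{12}$$

The probability that the main path first reaches $\lambda$ in an eligible phase and then ends at $1$ is at most $3\lambda u(\lambda)$. On a path that ends at $1$, every $\lambda\in(X_0,1]$ is first reached in some phase. If that phase starts at value $a$, it is ineligible only when $a<\lambda<2Ja$. These exceptional levels have total measure at most $(\rho+1)\ln(2J)\le\frac12\ln N$ under $d\lambda/\lambda$.

The path ends at $1$ with probability $X_0$, so
$$\int_{X_0}^1u(\lambda)\,d\lambda\ge\frac{X_0}3\Big(\ln\frac1{X_0}-\frac12\ln N\Big)=\Omega\Big(\frac{\log N}N\Big).$$
Integrating (12) now proves (11).

**Step 6: counting.** By (11), there is an integer $r=\Omega(N^{1/(2\rho+2)}\log N)$ such that, for every $z\in Z$, the sum $\sum_i\max_{v\in\mathcal V}\pi_v^z(i)$ has expectation at least $r+1$. This sum is at most $N$. So it is at least $r$ with probability at least $1/N$.

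Call $\omega$ *favorable for $z$* if the sum is at least $r$ and $U_v^z\le N^3$ throughout $\mathcal V$. There are $O(\sqrt N)$ side branches, because $J\ge1$ implies $\rho+1\le\ln N$ and $J\le N^{1/4}$. Each side branch, preceded by the main path up to its start, is distributed as an initial part of a run of $\alpha_z$. By (10) and a union bound, $\omega$ is favorable with probability at least
$$1/N-O(N^{-3/2})\ge1/(2N).$$

Fix an $\omega$ that is favorable for at least $|Z|/(2N)$ vectors $z$. Their main paths end in at most $2^\ell$ leaves. So a subset $Z'$ of them shares the same $\mathcal V$, with
$$|Z'|\ge\frac{|Z|}{2N\cdot2^\ell}=\Omega\Big(\frac{w^N}{N^{15}\,2^\ell}\Big).\tag{13}$$

Fix $z\in Z'$. For any $z'\in Z'$ and $v\in\mathcal V$, the costs of $f_v^z$ and $f_v^{z'}$ at $x_j$ both lie in $[\beta_v(j)-N^3,\beta_v(j)]$. Also $e_z(f_v^z)$ and $e_{z'}(f_v^{z'})$ are at most $N^3$. The claim of Step 3, with $E=N^3$, gives
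$$\Big|\sum_iQ_i\pi_v^z(i)(z_i-z_i')\Big|=O(N^4)\qquad(v\in\mathcal V,\ z'\in Z').$$

By Lemma C.1 and $Q_i\ge1/e$, the matrix $(Q_i\pi_v^z(i))_{v,i}$ has an $r\times r$ submatrix $L$ with $|\det L|\ge(eN)^{-r}$. Fix the $N-r$ coordinates of $z'$ outside the columns of $L$. The remaining coordinates form an integer point that $L$ maps into a fixed cube of side $O(N^4)$.

The rows of $L$ are nonnegative and sum to at most $1$. So $L$ also maps the disjoint unit cubes around these integer points into a cube of side $O(N^4)$. Comparing volumes, there are at most $(O(N^5))^r$ such points. Hence, for large $N$,
$$|Z'|\le w^{N-r}(O(N^5))^r\le w^NN^{-r}.$$
Combining this with (13) gives
$$\ell\ge(r-O(1))\log_2N=\Omega\big(N^{1/(2\rho+2)}\log^2N\big)=\Omega\Big(\varepsilon^{-1/(168\rho)}\log^2\frac1\varepsilon\Big).$$
This proves Theorem 5.1. Corollary 5.2 follows by taking $\rho=\infty$, and by solving $\varepsilon^{-\Theta(1/\rho)}=\mathrm{polylog}(1/\varepsilon)$ for $\rho$. ∎
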